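# NECESSARY AND SUFFICIENT CONDITIONS FOR TAIL EXPANSIONS OF COMPOUND SUMS WITH SMOOTH LIGHT SUBEXPONENTIAL SUMMANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider compound sums whose summands have finite moments of all orders and a smoothly varying hazard rate $h$ of index in $[-1,0)$, with $th(t)\to\infty$. For each order allowed by the smoothness of $h$, we find the necessary and sufficient condition on the number of summands for the tail expansion of Barbe, McCormick and Zhang to hold. For summands with nonnegative mean, we also obtain the term to be added when the condition just fails, and the exact order of the best constant in Kesten's bound. Weibull examples are worked out.

**Keywords:** asymptotic expansion, randomly stopped sum, Kesten's bound, Laplace character, subexponential distributions.

## 1. Introduction.

This paper determines how heavy the tail of the number of terms in a compound sum may be before the tail expansion of the sum breaks down. Let $X_i$, $i\geq1$, be independent real random variables with distribution $F$ and mean $\mu$. Write $G_n$ for the distribution of $S_n=X_1+\cdots+X_n$, with $S_0=0$. Given a nonnegative integer-valued random variable $N$ independent of the $X_i$'s, we study the tail $\overline G(t)=P(S_N>t)$.

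When $F$ is subexponential and $N$ has an exponential moment, $\overline G\sim EN\,\overline F$; see Embrechts, Goldie and Veraverbeke (1979). Under the same condition on $N$, Barbe, McCormick and Zhang (2006) expanded $\overline G$ to higher orders for nonnegative summands with a smooth tail of Weibull or lognormal type. Other refinements for light-tailed $N$ are in Omey and Willekens (1987), Albrecher, Hipp and Kortschak (2010) and Lin (2012). Barbe and McCormick (2004) treat regularly varying summands under a moment condition on $N$.

For heavy-tailed $N$, the closest work is Denisov, Foss and Korshunov (2010); see also Borovkov and Borovkov (2008, §7.2). Denisov, Foss and Korshunov ask for the weakest condition on $N$ under which $\overline G\sim EN\,\overline F$ for a given $F$. For the class $\mathcal S^*$, which is larger than ours, they prove that $EN<\infty$ suffices if $\mu<0$, and that

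$$P(cN>t)=o\bigl(\overline F(t)\bigr)\quad\text{for some }c>\mu \tag{1.1}$$

suffices if $\mu\geq0$. They also show that one cannot take $c=\mu$ for Weibull distributions of parameter greater than $1/2$. In the opposite regime, where the tail of $N$ dominates, the role of the exponent $1/2$ and the corrections needed beyond it were found by Asmussen, Klüppelberg and Sigman (1999) and Foss and Korshunov (2000); see also Robert and Segers (2008).

Under the smoothness and moment assumptions of section 2, we give a condition on $N$ which is both necessary and sufficient for the expansion of a given order. No regularity is assumed of $N$. At order $0$, this answers the question of Denisov, Foss and Korshunov for a class containing the lognormal and all subexponential Weibull distributions.

## 2. Main results.

Suppose that $\overline F$ does not vanish, and set $H=-\log\overline F$. **Throughout the paper we assume** that the negative part of $X_1$ has moments of all orders, that the hazard rate $h=H'$ ultimately exists and is $m$ times continuously differentiable for some $m\geq1$, and that for some $\alpha$ in $[0,1)$,

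$$th(t)\to\infty,\qquad \frac{th'(t)}{h(t)}\to\alpha-1,\qquad h^{(j)}(t)=O\bigl(t^{-j}h(t)\bigr),\quad j\leq m. \tag{2.1}$$

The last two conditions hold if $h$ is smoothly varying of index $\alpha-1$ and order $m$ (Barbe and McCormick, 2005, §2.1). Thus all the distributions of Barbe, McCormick and Zhang (2006) are covered. We need neither their condition $\liminf th(t)/\log t>0$ nor nonnegative summands.

Let $\mathrm D$ denote differentiation and $\mu_{K,j}$ the $j$-th moment of a distribution $K$.

**Definition.** (Barbe and McCormick, 2004). *The Laplace character of order $k$ of $K$ is $\mathsf L_{K,k}=\sum_{0\leq j\leq k}(-1)^j\mu_{K,j}\mathrm D^j/j!$.*

We say that *the expansion of order $k$ holds* if $N\mu_{G_{N-1},j}$ is integrable for $j\leq k$ and

$$\overline G=EN\mathsf L_{G_{N-1},k}\overline F+o(h^k\overline F).$$

Terms with $N=0$ are read as $0$.

Our condition involves the cumulants $\kappa_1=\mu$, $\kappa_2=\sigma^2$, $\kappa_3,\ldots$ of $F$. Fix any integer $r\geq2$ such that $th(t)^r\to0$, and define the polynomial

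$$\Lambda(s)=\sum_{1\leq j\leq r}\kappa_js^j/j!\,.$$

When $\mu\geq0$ and $t$ is large, set

$$\nu(t)=\frac{t}{\Lambda'(h(t))},\qquad w(t)=\sigma\sqrt{\nu(t)},\qquad J(t)=H(t)-th(t)+\nu(t)\Lambda(h(t)).$$

Thus $\nu(t)\sim t/\mu$ if $\mu>0$, while $\nu(t)\sim t/(\sigma^2h(t))$ if $\mu=0$. It will turn out that $\nu(t)$ is the critical number of summands for the level $t$, and $e^{-J(t)}$ the critical probability of exceeding that number. We therefore define

$$\rho(t)=e^{J(t)}P\bigl(N>\nu(t)\bigr),\qquad R(t)=\frac1{w(t)}\int_t^{t+w(t)}\rho(v)\,\mathrm dv .$$

**Theorem 2.1.** *Let $F$ satisfy the standing assumptions and let $0\leq k\leq m+1$.*

*(i) If $\mu\geq0$, the expansion of order $k$ holds if and only if $R=o(h^k)$.*

*(ii) If $\mu<0$, it holds if and only if $EN^{k+1}$ is finite.*

**Remark.** If $N$ has an exponential moment, then $\rho$ decays exponentially fast. We thus recover the theorem of Barbe, McCormick and Zhang (2006), with one more order.

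For positive mean and heavier tails, including the lognormal and the Weibull of parameter at most $1/2$, the criterion simplifies.

**Corollary 2.2.** *In the setting of Theorem 2.1, suppose that $\mu>0$ and that $th(t)^2$ is bounded. The expansion of order $k$ holds if and only if $P(\mu N>t)=o\bigl(h^k\overline F(t)\bigr)$.*

To describe what happens when the criterion fails, set $W=w+1/h$.

**Definition.** *A positive function $g$ is flat if $g(t+xW(t))/g(t)\to1$ as $t\to\infty$, uniformly in $0\leq x\leq1$.*

Since $W(t)=o(t)$, regularly varying functions of any index are flat. Let $(\beta,\gamma)$ be $(1,1)$ if $\mu>0$ and $(2-\alpha,1-\alpha/2)$ if $\mu=0$. With $\phi$ the standard normal density, define

$$\Delta(t)=\frac{\gamma}{w(t)}\int_{t/2}^{2t}\rho(v)\,\phi\Bigl(\sqrt\beta\,\frac{v-t}{w(t)}\Bigr)\mathrm dv .$$

**Theorem 2.3.** *Let $F$ satisfy the standing assumptions, with $\mu\geq0$, and let $0\leq k\leq m+1$. If $g$ is flat and $R=O(g)$, then $N$ has moments of all orders and*

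$$\overline G=EN\mathsf L_{G_{N-1},k}\overline F+\Delta\overline F+o\bigl((h^k+g)\overline F\bigr).$$

*This applies in particular if $\rho\sim g$, and then $\Delta\sim\gamma g/\sqrt\beta$.*

The exponential moment in earlier expansions comes from Kesten's bound, $\overline G_n\leq C(1+\epsilon)^n\overline F$. For $\mu\geq 0$, Denisov, Foss and Korshunov (2010, Theorem 2) replaced $(1+\epsilon)^n$ by $1/\overline F(cn)$, for any $c>\mu$. Our proof gives the exact order.

**Theorem 2.4.** *Let $F$ satisfy the standing assumptions, with $\mu\geq0$. For large $n$, define $u$ by $\nu(u)=n$. Then $\sup_{t\geq0}\overline G_n(t)/\overline F(t)$ lies between two positive constant multiples of $e^{J(u)}/\bigl(1+h(u)\sqrt n\bigr)$.*

## 3. Examples.

We make the criterion explicit in three cases, none of which is covered by (1.1) at the threshold. We then show that the average in $R$ cannot be dispensed with. Below, $b$ is a positive constant.

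*Example 1.* Let $\overline F(t)=e^{-t^{1/3}}$, the example of Barbe, McCormick and Zhang (2006). Here $\mu=6$, and the expansion of order $k$ holds exactly when

$$P(N>n)=o\bigl(n^{-2k/3}e^{-(6n)^{1/3}}\bigr).$$

If $P(6N>t)\sim bt^{-1}e^{-t^{1/3}}$, then $\rho(t)\sim b/t$ by (4.14) below. Theorem 2.3 with $k=2$ gives

$$\overline G(t)=e^{-t^{1/3}}\bigl(EN+2EN(N-1)\,t^{-2/3}+bt^{-1}+o(t^{-1})\bigr).$$

The third term does not come from any Laplace character.

*Example 2.* Let $\overline F(t)=e^{-t^\alpha}$ with $1/2<\alpha<3/4$. With $x=\mu\nu(t)$ and $s=h(t)$, the definitions read

$$s=\alpha x^{\alpha-1}\bigl(\Lambda'(s)/\mu\bigr)^{\alpha-1},\qquad J(t)=\frac x\mu\Bigl(\Lambda(s)+\frac{1-\alpha}\alpha s\Lambda'(s)\Bigr).$$

Solving the first equation in powers of $x^{\alpha-1}$ yields $J(t)=q(x)+O(x^{4\alpha-3})$, where

$$q(x)=x^\alpha+\frac{\alpha^2\sigma^2}{2\mu}x^{2\alpha-1}+\alpha^3\Bigl(\frac{\kappa_3}{6\mu}-\frac{(1-\alpha)\sigma^4}{2\mu^2}\Bigr)x^{3\alpha-2}.$$

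If $P(\mu N>x)\sim bx^{-p}e^{-q(x)}$, then $\rho(t)\sim bt^{-p}$. The expansion of order $k$ holds if and only if $p>k(1-\alpha)$. For $p=0$ we have $\overline G\sim(EN+b)\overline F$. Values of $\alpha$ in $[3/4,1)$ only require more terms in $q$.

*Example 3.* Let $F$ be symmetric with $\overline F(t)=e^{-t^{1/3}}/2$ for $t\geq0$. Taking $r=2$, we find $\nu(t)=t^{5/3}/240$ and $J(t)=\frac56t^{1/3}+\log2$. Suppose that

$$P(N>n)\sim bn^{-p}\exp\bigl(-\tfrac56(240n)^{1/5}\bigr).$$

The expansion of order $k$ holds if and only if $p>2k/5$. For $p=0$ we have $\overline G\sim(EN+b\sqrt{5/3})\overline F$. The critical power of $n$ in the exponent is thus $1/5$, whereas (1.1) requires $1/3$.

*Example 4.* Suppose that $\mu\geq0$ and $hw\to\infty$, as in Examples 2 and 3. Choose large $t_j$ such that $t_{j+1}\geq2t_j$ and the $\nu(t_j)$ are integers. Let $N$ take only these values and $0$, with $P(N\geq\nu(t_j))=h(t_j)^ke^{-J(t_j)}$. On $[t_{j-1},t_j)$ we have $\rho(v)=h(t_j)^ke^{J(v)-J(t_j)}$, so $\limsup\rho/h^k=1$. However, $J'\sim\gamma h$ by (4.2) below, so $R=O(h^k/(hw))$ and the expansion of order $k$ holds. Hence the condition $\rho=o(h^k)$ is sufficient but not necessary.

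## 4. Proof.

We split the compound sum according to whether $N$ exceeds $1/h(t)$. Small values of $N$ produce the Laplace characters and large ones produce $\Delta$. The main tool is truncation followed by an exponential change of measure, a classical device for these tails; see Nagaev (1969) and Denisov, Dieker and Shneer (2008).

The letters $c$ and $C$ denote positive constants which may change from line to line. Inequalities involving $t$ are meant for large $t$. We write $X=X_1$ and $X_n^*=\max_{i\leq n}X_i$, with $X_0^*=-\infty$.

We first collect some consequences of (2.1). The function $h$ is regularly varying of index $\alpha-1$ and ultimately decreasing, so $H$ is ultimately concave. By Karamata's theorem (Bingham, Goldie and Teugels, 1989, §1.5), $th(t)/H(t)\to\alpha$. Hence $H$ is regularly varying of index $\alpha$, and $H(t)/t$ ultimately decreases to $0$. Moreover $H(t)/\log t\to\infty$.

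The ratio $\overline F^{(j)}/\overline F$ is $(-h)^j$ plus a linear combination of products $h^{(j_1)}\cdots h^{(j_i)}$ with $i<j$ and $j_1+\cdots+j_i=j-i$. Each is $O(h^it^{i-j})=o(h^j)$. Thus, as in Barbe and McCormick (2005, Lemma 4.1.1),

$$\overline F^{(j)}\sim(-h)^j\overline F,\qquad j\leq m+1. \tag{4.1}$$

When $\mu\geq0$, set $a=hw$, so that $hW=1+a$. Differentiation gives

$$t\nu'(t)/\nu(t)\to\beta,\qquad J'=\nu'\Lambda(h)\sim\gamma h . \tag{4.2}$$

So $\nu$, $w$, $W$ and $J$ are ultimately increasing and regularly varying. Since $ct\leq\nu(t)\leq Ct/h(t)$, we have $\nu h\to\infty$, $\nu h^{r+1}\to0$ and $a(t)^2\leq Cth(t)$. Next,

$$H(t)-J(t)=th(t)\Bigl(1-\frac{\Lambda(h(t))}{h(t)\Lambda'(h(t))}\Bigr)\leq\bigl(\tfrac12+o(1)\bigr)th(t).$$

Together with $H(3t)-H(t)\geq2th(3t)$ and (4.2), this yields

$$J(t)\geq H(t)/2,\qquad J(3t)\geq\max\bigl(H(t),J(2t)\bigr)+c\,th(t). \tag{4.3}$$

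We return to a general $\mu$. Since $\alpha<2^{\alpha-1}<1$, we can fix $\delta$ in $(0,1/2)$ and $\theta<1$ such that

$$(1+\delta)\alpha2^{1-\alpha}<\theta,\qquad(1+\delta)2^{\alpha-1}<\theta .$$

Call a pair $(s,y)$ *admissible* if $1/y\leq s\leq\theta H(y)/y$. Set

$$\lambda=h(t/2),\qquad s_*=(1+\delta)H(t)/t .$$

For large $t$, the pair $(s,t)$ is admissible whenever $2/t\leq s\leq(1+\delta)\lambda$, and $(s,t/2)$ is admissible whenever $2/t\leq s\leq s_*$. Define $M_y(s)=E(e^{sX};X\leq y)$.

Ultimately $F$ has no atoms, so the largest summand is almost surely unique when it exceeds $t/2$. Conditioning on the other summands, as in Asmussen and Kroese (2006), gives

$$P(S_n>t,\,X_n^*>t/2)=nE\overline F(t-V),\qquad V=\min(S_{n-1},\,t/2,\,t-X_{n-1}^*). \tag{4.4}$$

For $v\leq t/2$ we have $\overline F(t-v)\leq\overline F(t)e^{\lambda v^+}$. Therefore

$$\overline F(t-V)\leq\overline F(t)Y,\qquad Y=1+e^{\lambda S_{n-1}}\mathbf 1\{X_{n-1}^*\leq t\}, \tag{4.5}$$

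and $EY=1+M_t(\lambda)^{n-1}$.

Finally, with $\Phi$ the standard normal distribution function, define for $b>0$

$$\Psi(z,b)=\int_0^\infty e^{-bx}\phi(z-x)\,\mathrm dx=e^{b^2/2-bz}\Phi(z-b).$$

Note that $\Psi(z,b)\leq\min(1,1/b)$, and that $b\Psi(z,b)\to\phi(z)$ uniformly in $z$ as $b\to\infty$.

Our first lemma deals with sums having no large term.

**Lemma 4.1.** *As $y\to\infty$, uniformly over admissible pairs, $\log M_y(s)=\Lambda(s)+O(s^{r+1})$. Uniformly also in $n\geq1$ and in $t$,*

$$P(S_n>t,\,X_n^*\leq y)=M_y(s)^ne^{-st}\Bigl(\Psi\Bigl(\frac{n\tilde\mu-t}{\tilde\sigma\sqrt n},s\tilde\sigma\sqrt n\Bigr)+O(n^{-1/2})\Bigr),$$

*where $\tilde\mu=\Lambda'(s)+O(s^r)$ and $\tilde\sigma\to\sigma$. In particular, this probability is at most $CM_y(s)^ne^{-st}/(1+s\sqrt n)$.*

**Proof.** Since $H(x)/x$ ultimately decreases to $0$, we have $s\to0$, and $sx^+\leq\theta H(x)+C$ for $x\leq y$. Since $H/\log$ tends to infinity, $E|X|^pe^{\theta H(X)}$ is finite for every $p\geq 0$. Taylor's formula then shows that for fixed $j$ and $l$,

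$$E(X^je^{sX};X\leq y)=\sum_{0\leq i<l}\mu_{F,i+j}\,s^i/i!+O(s^l);$$

removing the truncation from the moments costs $O(y^{-l})=O(s^l)$.

This proves the first assertion. It also shows that the distribution $e^{sx}\mathbf 1\{x\leq y\}\,\mathrm dF(x)/M_y(s)$ has mean $\tilde\mu$ and variance $\tilde\sigma^2$ as stated, and a bounded fourth moment. If $\tilde S_n$ is a sum of $n$ independent variables with this distribution, then

$$P(S_n>t,\,X_n^*\leq y)=M_y(s)^ne^{-st}E\bigl(e^{-s(\tilde S_n-t)};\tilde S_n>t\bigr).$$

By the Berry–Esseen theorem (Feller, 1971, §XVI.5), the distribution function of $\tilde S_n$ is uniformly within $Cn^{-1/2}$ of the normal one with the same mean and variance. The function integrated has total variation $2$, which gives the formula. The final bound follows since $s\leq1$. ∎

The next lemma produces the Laplace characters.

**Lemma 4.2.** *If $k\leq m+1$ and $EN^{k+1}<\infty$, then*

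$$P\bigl(S_N>t,\,N\leq1/h(t)\bigr)=EN\mathsf L_{G_{N-1},k}\overline F(t)+o\bigl(h^k\overline F(t)\bigr).$$

**Proof.** Let $1\leq n\leq1/h(t)$, so that $n=o(t)$. By Lemma 4.1, uniformly in such $n$,

$$P(S_n>t,\,X_n^*\leq t/2)\leq Ce^{-s_*(t-Cn)}\leq\overline F(t)^{1+\delta/2}=o\bigl(h^k\overline F(t)\bigr).$$

It remains to expand (4.4). Set $T(x)=\sum_{j\leq k}(-x)^j\overline F^{(j)}(t)/j!$, so that $ET(S_{n-1})=\mathsf L_{G_{n-1},k}\overline F(t)$. Set also

$$Z=\sum_{i<n}|X_i|,\qquad D_{n,t}=\frac{|\overline F(t-V)-T(S_{n-1})|}{h^k\overline F(t)} .$$

We claim that $D_{n,t}\leq CZ^kY$, with $0^0=1$. If $Z\leq t/2$, then $V=S_{n-1}$, and for some $\xi$ between $0$ and $S_{n-1}$,

$$\overline F(t-V)-T(S_{n-1})=\frac{(-S_{n-1})^k}{k!}\bigl(\overline F^{(k)}(t-\xi)-\overline F^{(k)}(t)\bigr). \tag{4.6}$$

By (4.1), both derivatives are at most $Ch^k\overline F(t)Y$ in absolute value. If $Z>t/2$, then $h(t)Z\geq1$. By (4.1) and (4.5), both $\overline F(t-V)$ and $|T(S_{n-1})|$ are then at most $C(h(t)Z)^k\overline F(t)Y$. This proves the claim.

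Since $n\lambda$ is bounded, Lemma 4.1 gives

$$EY^{1+\delta}\leq C+CM_t\bigl((1+\delta)\lambda\bigr)^{n-1}\leq C .$$

For every $p\geq 1$, the $L^p$-norm of $Z$ is $O(n)$. By Hölder's inequality, the $L^{1+\delta/2}$-norm of $D_{n,t}$ is at most $Cn^k$. For fixed $n$, (4.1) and (4.6) show that $D_{n,t}\to0$ almost surely, so $ED_{n,t}\to0$ by uniform integrability. By dominated convergence,

$$\sum_{1\leq n\leq1/h(t)}nP(N=n)ED_{n,t}\to0 .$$

Finally, the part of $EN\mathsf L_{G_{N-1},k}\overline F(t)$ coming from $N>1/h(t)$ is bounded by $Ch^k\overline F(t)E(N^{k+1};N>1/h(t))$, which is $o(h^k\overline F(t))$. ∎

In the remaining lemmas $\mu$ is nonnegative, and we write large integers $n$ as $\nu(u)$. The following estimate replaces Kesten's bound and is the main step.

**Lemma 4.3.** *There is $u_0$ such that if $n=\nu(u)$ and $u_0\leq u\leq4t$, then*

$$\frac{\overline G_n(t)}{\overline F(t)}\leq Ce^{J(u)-cH(u)}+\frac{C}{1+a(u)}\,e^{J(u)-\delta|t-u|/W(u)} .$$

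**Proof.** Take $u_0$ large, so that $t$ is large too. Let

$$s=h(u)+\delta\,\mathrm{sign}(t-u)/W(u).$$

Then $(1-\delta)h(u)\leq s\leq(1+\delta)h(u)$, and in particular $s\geq2/t$. Since $n\Lambda'(h(u))=u$ and $n/W(u)^2\leq\sigma^{-2}$, Taylor's formula gives

$$n\Lambda(s)\leq n\Lambda(h(u))+u(s-h(u))+C=J(u)-H(u)+su+C .$$

Because $su\leq\theta H(u)$ and $\log n=o(H(u))$, it follows that

$$ne^{n\Lambda(s)}\leq Ce^{J(u)-cH(u)} . \tag{4.7}$$

Because $H(t)\leq H(u)+h(u)(t-u)$ by concavity, it also follows that

$$n\Lambda(s)-st\leq J(u)-H(t)-\delta|t-u|/W(u)+C . \tag{4.8}$$

Now $\Lambda$ is nonnegative and increasing on $[0,s]$, and $ns^{r+1}$ is bounded. So by Lemma 4.1,

$$M_y(s')^j\leq Ce^{n\Lambda(s)} \tag{4.9}$$

whenever $j\leq n$, $s'\leq s$, $y\geq t/2$ and $(s',y)$ is admissible. If $(s,y)$ itself is admissible, then Lemma 4.1, (4.8) and (4.9) bound $P(S_n>t,X_n^*\leq y)/\overline F(t)$ by the second term of the statement.

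If $u\geq t/2$, then $(s,t)$ is admissible. The remaining probability $P(X_n^*>t)$ is at most $n\overline F(t)$, which is covered by (4.7).

If $u<t/2$, then $\lambda\leq s$. By (4.4), (4.5) and (4.9),

$$P(S_n>t,\,X_n^*>t/2)\leq Cne^{n\Lambda(s)}\overline F(t),$$

which is covered by (4.7). If $s\leq s_*$, the pair $(s,t/2)$ is admissible and we are done. Otherwise, we use the pair $(s_*,t/2)$ to obtain

$$P(S_n>t,\,X_n^*\leq t/2)\leq Ce^{n\Lambda(s)-s_*t}\leq Ce^{n\Lambda(s)}\overline F(t),$$

and (4.7) applies once more. ∎

When $u$ is near $t$ we need an asymptotic formula. It involves the function

$$Q_t(u)=\frac\gamma{w(t)}\int_{t/2}^{2t}\mathbf 1\{v<u\}\,e^{J(v)}\phi\Bigl(\sqrt\beta\,\frac{v-t}{w(t)}\Bigr)\mathrm dv ,$$

which vanishes for $u\leq t/2$ and never exceeds $e^{J(2t)}$.

**Lemma 4.4.** *(i) For $t/2\leq u\leq4t$,*

$$Q_t(u)\leq Ce^{J(u)-c|t-u|/W(u)}/(1+a(u)).$$

*(ii) For fixed $A$, uniformly over the integers $n=\nu(u)$ with $|u-t|\leq AW(t)$,*

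$$\overline G_n(t)/\overline F(t)=Q_t(u)+o\bigl(e^{J(u)}/(1+a(u))\bigr).$$

*(iii) If $n=\nu(u)$ and $t\leq u\leq t+2w(t)$, then $\overline G_n(t)/\overline F(t)\geq ce^{J(u)}/(1+a(u))$.*

**Proof.** Write $a$, $w$, $W$ for the values at $t$. They are comparable to the values at $u$. Set $z=(u-t)/w$. The substitution $v=u-wx$ gives

$$e^{-J(u)}Q_t(u)=\gamma\int e^{J(u-wx)-J(u)}\phi\bigl(\sqrt\beta(z-x)\bigr)\,\mathrm dx, \tag{4.10}$$

the integral being over the positive $x$ with $u-wx$ in $[t/2,2t]$. By (4.2), the integrand is at most $Ce^{-2c(ax+|z-x|)}$. Moreover,

$$ax+|z-x|\geq\frac{a|z|}{1+a}=\frac{|t-u|}W,\qquad\int_0^\infty e^{-c(ax+|z-x|)}\,\mathrm dx\leq\frac C{1+a}.$$

This proves (i).

Now let $|u-t|\leq AW$, that is, $|z|\leq A(1+1/a)$. Then $u\sim t$. We apply Lemma 4.1 with $s=h(u)$ and $y=t$. Since $ns^{r+1}\to0$, we have $M_t(s)^n\sim e^{n\Lambda(s)}$ and $n\tilde\mu=u+o(\sqrt n)$. The arguments of $\Psi$ in that lemma are therefore $z(1+o(1))+o(1)$ and $a(1+o(1))$.

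Replacing them by $z$ and $a$ costs $o(1/(1+a))$. To see this, argue along subsequences. If $a\to\infty$, then $z$ is bounded and both values of $\Psi$ are $\phi(z)/a+o(1/a)$. If $a$ is bounded, so is $az$, and the closed form of $\Psi$ shows that the difference tends to $0$. The error $O(n^{-1/2})$ is also $o(1/(1+a))$, because $a/\sqrt n=O(h(t))$.

For the exponent, Taylor's formula for $H$ gives

$$n\Lambda(s)-st+H(t)=J(u)-(1-\alpha+o(1))\frac{h(t)(t-u)^2}{2t}=J(u)-\frac{\beta-1}2z^2+o(1).$$

Indeed, if $\mu>0$, then $h(t)W^2/t\to0$. If $\mu=0$, then $h(t)w^2/t\to1$, $a\to\infty$ and $z$ is bounded. Lastly, $P(X_n^*>t)\leq n\overline F(t)$, and $n(1+a)=o(e^{J(u)})$ by (4.3). Altogether,

$$\frac{\overline G_n(t)}{\overline F(t)}=e^{J(u)}\Bigl(e^{-(\beta-1)z^2/2}\Psi(z,a)+o\Bigl(\frac1{1+a}\Bigr)\Bigr). \tag{4.11}$$

For $0\leq z\leq2$ we have $\Psi(z,a)\geq c\int_0^1e^{-ax}\,\mathrm dx\geq c/(1+a)$, which proves (iii).

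To prove (ii), fix $B>0$. The range $ax>B$ contributes at most $Ce^{-cB}/(1+a)$ to (4.10). On the range $0<ax\leq B$, the point $u-wx$ lies in $[t/2,2t]$, and $J(u-wx)-J(u)=-\gamma ax+o(1)$ uniformly, by (4.2). Since $B$ is arbitrary,

$$e^{-J(u)}Q_t(u)=\gamma\int_0^\infty e^{-\gamma ax}\phi\bigl(\sqrt\beta(z-x)\bigr)\,\mathrm dx+o\Bigl(\frac1{1+a}\Bigr).$$

If $\mu>0$, the main term is $\Psi(z,a)$. If $\mu=0$, it equals $\phi(\sqrt\beta z)/a+o(1/a)$, and so does $e^{-(\beta-1)z^2/2}\Psi(z,a)$. Comparison with (4.11) proves (ii). ∎

Necessity will follow from the next bound, which requires nothing of $N$.

**Lemma 4.5.** *For large $t$, $P\bigl(S_N>t,\,N>1/h(t)\bigr)\geq cR(t)\overline F(t)$.*

**Proof.** Each $P(S_j\geq0)$ is positive, and their lower limit is at least $1/2$ by the central limit theorem. Their infimum is therefore positive.

Write $w=w(t)$. Given $n>\nu(t)$, let $n'=\min(n,\lceil\nu(t+w)\rceil)$ and define $u'$ by $n'=\nu(u')$. Since $\nu'\geq c$ and $w\to\infty$, we have $t<u'\leq t+2w$. By Lemma 4.4(iii) and (4.2),

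$$\frac{\overline G_n(t)}{\overline F(t)}\geq P(S_{n-n'}\geq0)\frac{\overline G_{n'}(t)}{\overline F(t)}\geq\frac{c\,e^{J(u')}}{1+a(t)}\geq\frac cw\int_t^{\min(u',t+w)}e^{J(v)}\,\mathrm dv .$$

The last integral equals $\int_t^{t+w}\mathbf 1\{n>\nu(v)\}e^{J(v)}\,\mathrm dv$. Multiply by $P(N=n)$, sum over $n>\nu(t)$, and recall that $\nu(t)>1/h(t)$. ∎

Our last lemma turns a bound on $R$ into a bound on the distribution of $N$. With $u_0$ large, set $u_{j+1}=u_j+W(u_j)$, and call $I_j=[u_j,u_{j+1})$ the $j$-th block. On any bounded number of consecutive blocks, $h$, $w$, $W$ and any flat function are constant up to a factor tending to $1$. Define $U$ by $\nu(U)=N$ if $N\geq\nu(u_0)$, and $U=0$ otherwise.

**Lemma 4.6.** *If $g$ is flat and $R=O(g)$, then*

$$E\Bigl(\frac{e^{J(U)}}{1+a(U)};\,U\in I_j\Bigr)\leq Cg(u_j). \tag{4.12}$$

*Moreover, $E(N^pe^{J(U)-\epsilon H(U)};U\geq u_0)$ is finite for all positive $p$ and $\epsilon$, and $N$ has moments of all orders.*

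**Proof.** It suffices to prove (4.12) for large $j$. For $u$ in $I_j$, the interval $[u-1/h(u_{j-1}),u]$ lies in $I_{j-1}\cup I_j$, and $J$ varies on it by at most $C$. Hence

$$e^{J(u)}\leq Ch(u_j)\int_{u_{j-1}}^{u_{j+1}}\mathbf 1\{v<u\}e^{J(v)}\,\mathrm dv .$$

Since $1+a=hW$, the left side of (4.12) is at most $CW(u_j)^{-1}\int_{u_{j-1}}^{u_{j+1}}\rho(v)\,\mathrm dv$. Cover the range of integration by consecutive intervals $[v,v+w(v)]$, of total length at most $CW(u_j)$. The average of $\rho$ on each is $R(v)\leq Cg(u_j)$. This proves (4.12).

Ultimately $H(u_{j+1})-H(u_j)\geq h(u_{j+1})/h(u_j)\geq1/2$. Therefore, when $U\in I_j$,

$$N^p(1+a(U))e^{-\epsilon H(U)}\leq Ce^{-\epsilon H(u_j)/2}\leq Ce^{-\epsilon j/4}.$$

Flatness gives $g(u_j)=e^{o(j)}$, so the second assertion follows by summing over $j$. For the third, take $\epsilon=1/2$ and use (4.3). ∎

We can now conclude the proofs of the results of section 2.

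**Proof of Theorem 2.3.** By Fubini's theorem, $\Delta(t)=EQ_t(U)$. For large $t$, the variable $Q_t(U)$ vanishes when $N\leq1/h(t)$, and $U\geq u_0$ when $N>1/h(t)$. In view of Lemmas 4.2 and 4.6, it suffices to show that

$$E\Bigl(\Bigl|\frac{\overline G_N(t)}{\overline F(t)}-Q_t(U)\Bigr|;\,N>1/h(t)\Bigr)=o\bigl(h^k(t)+g(t)\bigr). \tag{4.13}$$

Let $I_i$ be the block containing $t$, and fix a positive integer $A$. We distinguish three ranges of $U$.

First let $U>4t$. The integrand is at most $e^{H(t)}+e^{J(2t)}$, and $P(U>4t)\leq R(3t)e^{-J(3t)}$. By (4.3), this range contributes at most $Cg(3t)e^{-c\,th(t)}$. Since $W\geq1/h$, at most $Cth(t)$ blocks meet $[t,3t]$, so flatness gives $g(3t)\leq g(t)e^{o(th(t))}$. The contribution is $o(g(t))$.

Next let $U\in I_j$ with $|j-i|\leq A$. Then $|U-t|\leq2(A+1)W(t)$ for large $t$. By Lemma 4.4(ii) and (4.12), this range contributes $o(g(t))$.

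Finally let $U\leq4t$ and $U\in I_j$ with $|j-i|>A$. We bound the two terms of the integrand by Lemmas 4.3 and 4.4(i). By Lemma 4.6, the first term in Lemma 4.3 contributes at most

$$Ch(t)^{k+1}E\bigl(N^{k+1}e^{J(U)-cH(U)};U\geq u_0\bigr)=o\bigl(h^k(t)\bigr).$$

Since $W$ increases and $W(4t)\leq CW(t)$, each block lying between $U$ and $t$ has length at least $cW(U)$. Thus $|t-U|/W(U)\geq c(|j-i|-1)$. Flatness also gives $g(u_j)\leq C_\epsilon e^{\epsilon|j-i|}g(t)$ for every $\epsilon>0$. By (4.12), the other terms contribute at most

$$C\sum_{|j-i|>A}e^{-c|j-i|}g(u_j)\leq Ce^{-cA/2}g(t),$$

with constants independent of $A$. Letting $t$ and then $A$ tend to infinity proves (4.13).

If $\rho\sim g$, then $R\sim g$ because $w\leq W$. By flatness, $\rho(t+zw(t))/g(t)$ tends to $1$ for each $z$, and is at most $Ce^{|z|}$ when $t+zw(t)$ lies in $[t/2,2t]$. Dominated convergence gives $\Delta\sim\gamma g/\sqrt\beta$. ∎

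**Proof of Theorem 2.1.** (i) Cover $[t/2,2t]$ by consecutive intervals $[v,v+w(v)]$. Their lengths are comparable to $w(t)$, so $\Delta(t)\leq C\sup_{[t/2,2t]}R$. If $R=o(h^k)$, then $\Delta=o(h^k)$, and Theorem 2.3 with $g=h^k$ gives the expansion.

Conversely, suppose that the expansion holds. Then $\overline G=O(\overline F)$, so $R$ is bounded by Lemma 4.5. By Lemma 4.6 with $g=1$, all moments of $N$ are finite. Lemma 4.2 now shows that $P(S_N>t,N>1/h(t))=o(h^k\overline F(t))$. A second use of Lemma 4.5 gives $R=o(h^k)$.

(ii) Since $\mu_{G_{n-1},k}\sim(n\mu)^k$, the last coefficient of the expansion exists only if $EN^{k+1}<\infty$. Assume this moment is finite. As $\mu<0$, Lemma 4.1 shows that $M_t(\lambda)$ and $M_{t/2}(s_*)$ are ultimately at most $1$. By (4.4), (4.5) and Lemma 4.1, $\overline G_n(t)\leq Cn\overline F(t)$ for all $n\geq1$. Hence

$$P\bigl(S_N>t,\,N>1/h(t)\bigr)\leq Ch^k\overline F(t)\,E\bigl(N^{k+1};N>1/h(t)\bigr)=o\bigl(h^k\overline F(t)\bigr),$$

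and Lemma 4.2 gives the expansion. ∎

**Proof of Corollary 2.2.** Here $a$ is bounded, and so is $J(t+w(t))-J(t)$. Since $P(N>\nu(\cdot))$ is nonincreasing,

$$c\rho(t+w(t))\leq R(t)\leq C\rho(t).$$

Thus $R=o(h^k)$ if and only if $\rho=o(h^k)$. Set $x=\mu\nu(t)=t+O(th(t))$. Both $H(t)-J(t)$ and $H(x)-H(t)$ are $O(th(t)^2)$, so

$$\rho(t)=e^{O(th(t)^2)}P(\mu N>x)/\overline F(x). \tag{4.14}$$

Since $h(x)\sim h(t)$, the result follows. ∎

**Proof of Theorem 2.4.** Note that $a(u)=\sigma h(u)\sqrt n$. The lower bound is Lemma 4.4(iii) with $t=u$. For $t\geq u/4$, the upper bound follows from Lemma 4.3, since $1+a(u)\leq Ce^{cH(u)}$. For $t<u/4$, (4.3) gives

$$\overline G_n(t)/\overline F(t)\leq e^{H(u/3)}\leq e^{J(u)-c\,uh(u)},$$

which suffices because $a(u)^2\leq Cuh(u)$. ∎
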